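\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\re}{\operatorname{Re}}

\title{Cold-Start Learning in Bandits with Many Sides:\\ Polynomial Cost and Minimax Regret at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product assembled from $k$ components, each with $d$ options, comes in $d^k$ versions. Low-rank models can make experiments on such catalogs cheaper, but existing regret bounds for low-rank tensor bandits still grow exponentially with $k$. We remove this dependence for rewards that are low-rank and incoherent across the cuts of a known tree of bounded degree. If the normalized singular values are at least $\lambda$, our algorithm has regret $\sqrt{dT/\lambda}+d/\lambda^2$ over $T$ periods, up to a factor polynomial in $k$, the rank, the incoherence and $\log(dT)$. At fixed rank it also runs in polynomial time. We then determine the minimax regret for every horizon and signal strength. For each fixed $k$ and each fixed rank of at least two, it is
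\[
\min\Big\{T,\ \sqrt{d^kT},\ \min_{0\le j<k}\max\Big\{\sqrt{d^jT},\ \frac d{\lambda^2}\Big(\frac{\lambda^3T}{d}\Big)^{\frac2{j+3}}\Big\}\Big\}
\]
up to logarithms. This covers matrices, Tucker tensors and tensor trains. The main tool is a randomized test that identifies the arms on which a misspecified least-squares fit is accurate.
\end{abstract}

\section{Introduction}

Firms use bandit algorithms to test new products while they sell them. When the catalog is large, the experiment may end before each product has been shown once. Bayati, Cao and Chen (2022) study this cold-start problem for \emph{two-sided} products, whose mean rewards form a low-rank $d\times d$ matrix. Their algorithm estimates the matrix from forced samples and then searches among the entries that look promising. Its worst-case regret is of order $\min\{T,d^{1/3}T^{2/3},d\sqrt T\}$, and the three terms correspond to ultra-short, short and long horizons. They propose products with more sides as a future direction. For those products the cold start is much more severe.

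\begin{example}
A landing page has ten slots, such as a headline, an image and an offer, with twenty candidates for each. There are only $200$ components but about $10^{13}$ pages. Each visitor sees one page and gives one noisy response to the page as a whole. Hill et al.\ (2017) describe a deployed system of this kind.
\end{example}

We answer two questions. Can the cost of the experiment, in both regret and computation, be governed by the number of components rather than the number of products? And what is the smallest possible regret at a given horizon?

\subsection{Our Contributions}

\textbf{Algorithm.} We impose the usual low-rank assumptions on $O(k)$ nested ways of splitting the product into two parts. The Many-Sided Bandit algorithm (\textsf{MSB}) then has regret $\mathrm{poly}(k,\log(dT))\sqrt{dT}$ on well-conditioned instances (Theorem~\ref{thm:msb}). Up to the prefactor, this is the cost of optimizing a single side. At fixed rank, the running time is polynomial in $k$, $d$ and $T$.

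\textbf{Theory.} Theorem~\ref{thm:minimax} gives matching upper and lower bounds for all $d$, $T$ and $\lambda$. The bounds are within logarithms of each other when $k$ is fixed. They are within $\mathrm{poly}(k,\log(dT))$ when $k$ grows and $\lambda\ge d^{-O(1)}$. Under weak signals the minimax regret passes through a sequence of regimes, in which $\sqrt T$ growth alternates with growth like $T^{2/5},T^{1/3},T^{2/7},\dots$. An analysis that sends $T$ to infinity sees only the last regime.

\textbf{A test for misspecified least squares.} A Taylor expansion turns our problem into a misspecified linear bandit. In dimension $D$, least squares can amplify the approximation error by $\sqrt D$. We avoid this loss at every order of expansion. From noisy rewards we simulate random \emph{complex} reward tensors, and we check the fit on those. Subharmonicity transfers the result to the true rewards (Lemma~\ref{lem:cert}).

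Our algorithms take the tree, the horizon and bounds on the model parameters as inputs. We have not optimized the polynomial prefactors, and we report no experiments.

\subsection{Related Literature}

Matrix bandits with entrywise feedback were studied at rank one by Katariya et al.\ (2017) and under a separability condition by Kveton et al.\ (2017). Jun et al.\ (2019) introduced the reduction to a linear bandit through estimated subspaces. Jedra et al.\ (2024) showed that the error of this reduction is entrywise quadratic. They obtained regret $\tilde O(d^{3/4}\sqrt T)$ in a contextual variant, which we do not treat.

The closest work on tensors is Zhou et al.\ (2024), who use our feedback model with Tucker structure. Their two algorithms have regret $\tilde O(d^{k/2}+d^{(k-1)/2}\sqrt T)$ and $\tilde O(d^{k/2}+d^{(k+1)/3}T^{2/3})$. Shi et al.\ (2023) allow general action sets. At rank $r$ they obtain $\tilde O(d^2r^{k-2}\sqrt T)$ plus an exploration cost that grows like $T^{2/5}$. We take from them the idea of truncating the expansion at an adjustable order. Li et al.\ (2025) and Liu et al.\ (2026) consider tensor bandits with link functions. Zimmert and Seldin (2018) allow many sides, but require each side to have an option that is best whatever the other sides are.

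The $\sqrt D$ amplification is unavoidable for general misspecified linear bandits (Du et al.\ 2020, Lattimore et al.\ 2020). Maran and Szepesv\'ari (2026) reduce it for structured kernels. Our test places no condition on the features. It uses the fact that the misspecification is a holomorphic function of quantities we can sample.

Several ingredients are borrowed. Our reconstruction formula is a cross approximation (Oseledets and Tyrtyshnikov 2010, Ballani et al.\ 2013, Zhang 2019). Error bounds for tensor trains that avoid exponential growth appear in Savostyanov (2014) and Qin et al.\ (2022). We follow Zhu et al.\ (2022) in reweighting a design by estimated gaps, and we use the barycentric spanners of Awerbuch and Kleinberg (2008). Our simulation step resembles the signed-kernel reductions of Lou et al.\ (2024). Our lower bound uses arms that are informative but costly, as in Hao et al.\ (2020).

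\subsection{Organization of the Paper}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:msb} presents \textsf{MSB}, and Section~\ref{sec:minimax} characterizes the minimax regret. The proofs are in the appendices.

\section{Model and Problem}\label{sec:model}

Write $[m]=\{1,\dots,m\}$. There are $k\ge2$ sides with $d\ge2$ levels each. An arm is a tuple $x\in[d]^k$, and its mean reward is $B(x)\in[-1,1]$. For $S\subseteq[k]$, we write $x_S$ for the restriction of $x$ to $S$.

\subsection{Rewards as a Low-Rank Tensor}

Fix a rooted tree with at most $2k$ vertices, each with at most $b$ children. The sides are attached to $k$ distinct vertices. Let $S_v$ be the set of sides in the subtree of $v$. We require $\emptyset\ne S_v\ne[k]$ for every non-root $v$. Each such vertex presents the product as a two-sided one, with rows $y\in[d]^{S_v}$ and columns $y'\in[d]^{[k]\setminus S_v}$.

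\begin{assumption}[Low rank, incoherence and signal strength]\label{ass}
For every non-root $v$,
\[
B(y,y')=\sum_{a=1}^{r_v}\sigma_{v,a}\,u_{v,a}(y)\,u'_{v,a}(y'),\qquad 1\le r_v\le r,\qquad \sigma_{v,a}\ge\lambda .
\]
The families $(u_{v,a})_a$ and $(u'_{v,a})_a$ are each orthonormal under the uniform distribution. They satisfy $\|u_v(y)\|_2^2\le\mu r$ and $\|u'_v(y')\|_2^2\le\mu r$ for all $y,y'$.
\end{assumption}

Necessarily $\lambda\le1$ and $\mu r\ge1$, and we take $\mu\ge1$. For $k=2$ this is the model of Bayati et al.\ (2022), with $\lambda$ a lower bound on $\sigma_{\min}/d$. A path gives the tensor-train format, with $b=1$. A binary tree gives the hierarchical Tucker format, with $b=2$. A star gives the Tucker format, with $b=k$. In that case, $\mu_0$-incoherent factor matrices give the incoherence bound with $\mu r=(\mu_0r)^{k-1}$.

\begin{example}
Both of the following families satisfy Assumption~\ref{ass} on every tree, with $r=2$.

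(i) Let $B(x)=\frac1k\sum_l\beta_l(x_l)$, where each $\beta_l:[d]\to[-1,1]$ has mean zero and variance at least $1/4$. We may take $\mu=2k$ and $\lambda=1/(2k)$.

(ii) Let $B(x)=\cos\big(\sum_l\varphi_l(x_l)\big)$, where $e^{\mathrm i\varphi_l}$ and $e^{2\mathrm i\varphi_l}$ have mean zero. The addition formula gives $\mu=1$ and $\lambda=1/2$. Averaging this reward over any one side gives zero, so it has no main effects and no interactions of order below $k$.
\end{example}

\subsection{Bandit under the Tensor-Shaped Rewards}

In each period $t\le T$, where $T\ge2$, the policy pulls an arm $x^t$. It observes $B(x^t)$ plus independent, centered, $1$-sub-Gaussian noise, whose law may depend on the arm. With gaps $\Delta_x=\max B-B(x)$, the regret is
\[
\Reg_T=\E\sum_{t=1}^T\Delta_{x^t}.
\]
The minimax regret $\Reg^*_T$ is the infimum over policies of the supremum of $\Reg_T$ over instances that satisfy Assumption~\ref{ass}.

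Throughout,
\[
\Lambda=2k\mu r\log(dT),\qquad N=d^k,\qquad L=\lceil4\log(NT)\rceil,\qquad K=\sqrt{2\mu r}.
\]
We write $X\lesssim Y$ if $X\le\Lambda^CY$ for some $C$ that depends only on $b$. For instance, $L\lesssim1$. Running times count real arithmetic operations, with exact linear algebra and exact sampling from explicit scalar densities.

Every algorithm stops at period $T$. If one of its steps is undefined, it plays an arbitrary arm from then on. Our algorithms have $O(\log T)$ phases, and each phase fails with probability $O(T^{-2})$. Failures therefore add $O(1)$ to the regret.

\section{Many-Sided Bandit Algorithm}\label{sec:msb}

We first express all $d^k$ rewards through the rewards of $\lesssim d$ arms, which we call \emph{probes}. A pull of a probe is a \emph{forced sample} and may incur constant regret. We then use pulls of good arms, which are cheap, to correct a rough forced-sample estimate.

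\subsection{Forced-Sample Estimator}\label{sec:forced}

\paragraph{Probes.} Let $q=\lceil8\mu r\log(4krT^2)\rceil$. For each non-root $v$, draw a list $I_v$ of $q$ independent uniform rows and a list $O_v$ of $q$ independent uniform columns. At the root, $O_v$ consists of the empty assignment. If $v$ has children $c_1,\dots,c_t$, define the arrays
\[
H_v=B(I_v,O_v),\qquad G_v(i)=B(i,I_{c_1},\dots,I_{c_t},O_v).
\]
Here $i\in[d]$ is the level of the side attached to $v$, and is omitted if there is no such side. The root has no matrix $H_v$.

Collect all entries of these arrays in a vector $\theta\in\R^p$, keeping repeated arms as separate coordinates. Then $p\le sd$, where $s=4kq^{b+1}\lesssim1$. To \emph{estimate $\theta_i$ to accuracy $\delta_i$} means to average $\lceil2\delta_i^{-2}\log(2pT^2)\rceil$ fresh pulls of its probe. All $p$ such estimates meet their accuracies with probability at least $1-T^{-2}$.

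\paragraph{Reconstruction.} Estimate the entries of each $H_v$ to accuracy $\lambda/8$, which gives a matrix $\widehat H_v$. Let $U_v$ and $V_v$ hold its left and right singular vectors with singular value above $q\lambda/4$. These are computed once.

For $z\in\mathbb C^p$, let $H_v(z)$ and $G_v(z;i)$ be the arrays with $z$ in place of $\theta$. Put
\[
W_v(z)=V_v\big(U_v^\top H_v(z)V_v\big)^{-1}U_v^\top .
\]
Given an arm $x$, write $x_v$ for its level on the side attached to $v$. Define row vectors from the leaves upward by
\begin{equation}\label{eq:rec}
m_v(z)=G_v(z;x_v)\big[\alpha_{c_1}(z),\dots,\alpha_{c_t}(z)\big],\qquad \alpha_v(z)=m_v(z)W_v(z).
\end{equation}
The brackets contract the index of each $I_c$ against $\alpha_c(z)$. Let $f_x(z)$ be the scalar $m_v(z)$ at the root. It is a known rational function with real coefficients, and it uses at most $s$ coordinates of $z$.

\begin{lemma}[Stable reconstruction]\label{lem:chart}
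Let $\rho=\lambda/\big(32k(2K)^{b+1}\big)$. With probability at least $1-2T^{-2}$, each $U_v$ has $r_v$ columns and the following holds for every arm $x$. The function $f_x$ is holomorphic near $\{z:\|z-\theta\|_\infty\le\rho\}$, and on that set
\[
f_x(\theta)=B(x),\qquad |f_x(z)-B(x)|\le\lambda .
\]
\end{lemma}

In particular, $1/\rho\lesssim1/\lambda$. From now on we condition on the event of Lemma~\ref{lem:chart}.

\paragraph{Simulated rewards.} We will evaluate $f_x$ at a random complex point with the following law.

\begin{definition}[Poisson draw]
Take a center $\hat\theta\in\R^p$ and radii $\delta_i\in(0,1]$ such that $w_i=(\theta_i-\hat\theta_i)/\delta_i$ lies in $[-1/8,1/8]$. A \emph{Poisson draw} has independent coordinates $Z_i=\hat\theta_i+\delta_ie^{\mathrm i\varphi_i}$. The angle $\varphi_i$ has density $1+2\sum_{t\ge1}w_i^t\cos(t\varphi)$ relative to the uniform law.
\end{definition}

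This density is the Poisson kernel of the disc. Let $g$ be holomorphic near the polydisc $\{z:|z_i-\hat\theta_i|\le\delta_i\text{ for all }i\}$. The Poisson formula and the subharmonicity of $\log|g|$ (Ransford 1995, Chapters 1--2), applied to one coordinate at a time, give
\begin{equation}\label{eq:poisson}
g(\theta)=\E g(Z),\qquad \log|g(\theta)|\le\E\log|g(Z)|.
\end{equation}
The law of $Z$ depends on the unknown $\theta$, but we can still sample from it.

\begin{lemma}[Simulation]\label{lem:sim}
Let $\zeta\in(0,1/2)$. Using $O\big(\log^2(p/\zeta)\sum_i\delta_i^{-2}\big)$ forced samples, one can generate a vector whose law is within total variation distance $\zeta$ of a Poisson draw.
\end{lemma}

We take $\zeta=T^{-2}L^{-3}$ and make at most $L^3$ draws per phase. The samples behind a draw are used for nothing else. By coupling, we may treat all draws as exact, at the price of a failure probability $T^{-2}$ per phase.

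\subsection{Description of the Many-Sided Bandit Algorithm}

The algorithm keeps a resolution $h$ and an estimate $\widehat B$ that is more accurate on better arms:
\begin{equation}\label{eq:inv}
|\widehat B(x)-B(x)|\le(h+\Delta_x)/4\qquad\text{for all }x\in[d]^k.
\end{equation}
Each phase halves $h$. Let $M=24\lambda/\rho^2\lesssim1/\lambda$ and $C_0=2^{20}$.

\begin{algo}[\textsf{MSB}]
Construct the functions $f_x$. Set $h=4$ and $\widehat B=0$, and repeat the following steps.
\begin{enumerate}
\item Find $\hat x$ with $\widehat B(\hat x)\ge\max\widehat B-h/4$. If $h\le\sqrt{d/(\lambda T)}$, play $\hat x$ until the end. Otherwise let
\[
\omega(x)=h\big/\big(2h+\widehat B(\hat x)-\widehat B(x)\big).
\]
\item Let $\delta^2=\min\{\rho^2/64,\ h/(C_0ML\sqrt s)\}$. Compute an estimate $\hat\theta$ of $\theta$ to accuracy $\delta$, and let $\psi_x=\omega(x)\nabla f_x(\hat\theta)$.
\item Find arms $e_1,\dots,e_n$, with $n\lesssim d$, such that $\Sigma=(M\delta)^2I+\sum_a\psi_{e_a}\psi_{e_a}^\top$ satisfies
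\[
\psi_x^\top\Sigma^{-1}\psi_x\le128L\qquad\text{for all }x.
\]
\item Let $n_i=1+|\{a:f_{e_a}\text{ uses coordinate }i\}|$ and $\delta_i=\delta/\sqrt{n_i}$. Estimate each $\theta_i$ afresh to accuracy $\delta_i/8$. Around this new center, make a Poisson draw $Z$ with radii $\delta_i$.
\item Pull each $e_a$ a total of $\lceil C_0L^2\omega(e_a)^2/h^2\rceil$ times, and let $\bar Y_a$ be the average reward.
\item Halve $h$ and replace $\widehat B$ by
\[
\widehat B'(x)=\re f_x(Z)+\nabla f_x(\hat\theta)^\top\Sigma^{-1}\sum_a\psi_{e_a}\,\omega(e_a)\big(\bar Y_a-\re f_{e_a}(Z)\big).
\]
\end{enumerate}
\end{algo}

Steps 1 and 3 search over $d^k$ arms. The next lemma carries them out by dynamic programming on the tree.

\begin{lemma}[Search]\label{lem:design}
Suppose that \eqref{eq:inv} holds and that $\|\hat\theta-\theta\|_\infty\le\delta$. Steps 1 and 3 can be performed without pulling any arm, with failure probability at most $T^{-2}$, in time $(\Lambda dT)^{C(r,b)}$.
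\end{lemma}

\subsection{Regret Analysis of Many-Sided Bandit}

\begin{theorem}[Polynomial cost in the number of sides]\label{thm:msb}
Under Assumption~\ref{ass}, \textsf{MSB} runs in time $(\Lambda dT)^{C(r,b)}$ and satisfies
\[
\Reg_T\le\Lambda^{C(b)}\Big(\sqrt{\frac{dT}{\lambda}}+\frac d{\lambda^2}\Big).
\]
The exponents depend only on the indicated arguments. In particular, they do not depend on $k$.
\end{theorem}

Since the regret is also at most $2T$, we obtain $\Reg_T\lesssim\sqrt{dT}/\lambda$ at every horizon.

The proof is in Appendix~\ref{app:msb}. Step 6 cancels the first-order effect of the error in $Z$. What remains is a sum of many second-order terms, each of size about $\delta^2/\lambda$. Because $Z$ is drawn after the design has been fixed, this sum has mean zero and concentrates. Forced samples of accuracy about $\sqrt{\lambda h}$ therefore suffice to reach resolution $h$.

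\begin{remark}[Subsampling]
The subsampling step of Bayati et al.\ (2022) extends to this setting. Keep $m$ random levels on each side, and let $\Psi(m)$ be the expected gap of the best retained arm. Draw $I_v$ and $O_v$ from the full catalog, but form $G_v(i)$ only for retained levels. Then $p\le sm$, and the same proof gives regret at most $\Psi(m)T+\Lambda^{C(b)}\big(\sqrt{mT/\lambda}+m/\lambda^2\big)$. The retained subtensor need not be incoherent or well-conditioned.
\end{remark}

\section{Minimax Regret under Different Horizons}\label{sec:minimax}

When $\lambda$ is small, a first-order expansion needs many forced samples. An expansion of order $j$ needs fewer, but it has about $d^j$ coefficients to learn. Define
\[
\tau=\frac{\lambda^3T}d,\qquad P_j=\frac d{\lambda^2}\,\tau^{2/(j+3)}\quad(0\le j<k),\qquad P_k=0 .
\]
Thus $P_0=d^{1/3}T^{2/3}$ and $P_1=\sqrt{dT/\lambda}$. Let
\[
\cR=\min\Big\{T,\ \min_{0\le j\le k}\max\big\{\sqrt{d^jT},P_j\big\}\Big\},\qquad J=\min\{k,\ 1+\log_d(1/\lambda)\}.
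\]

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let $r\ge2$ and $\mu\ge10$. For every tree, all $k,d,T\ge2$ and all $\lambda\in(0,1/2]$,
\[
k^{-CJ}\,\cR\ \le\ \Reg^*_T\ \le\ \Lambda^{C'J}\,\cR .
\]
Here $C$ is an absolute constant, and $C'$ depends only on $b$ and $\mu r$.
\end{theorem}

Theorem~\ref{thm:minimax} is a statistical statement. The algorithms in this section enumerate the arms, and we claim no running-time bound for them.

\subsection{Description of the Certified Elimination Algorithm}

Under uniform sampling, a least-squares fit is accurate on \emph{most} arms, with no amplification. The difficulty is that the best arm may be one of the exceptions. The following procedure identifies half of the arms as accurate and then refits on the others.

\begin{algo}[Certified least squares of order $j\ge1$]\label{alg:cert}
The inputs are a set of arms $\cA$ and a resolution $h\le1$. Put
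\[
\eta=\frac h{12L},\qquad \delta=\frac\rho4\min\big\{1,(\eta/\lambda)^{1/(j+1)}\big\},\qquad D=(p+1)^j .
\]
Compute an estimate $\hat\theta$ of $\theta$ to accuracy $\delta/8$. Let $\mathcal V$ be the span of the functions $x\mapsto\partial^\beta f_x(\hat\theta)$ over multi-indices with $|\beta|\le j$, so that $\dim\mathcal V\le D$. Start with $\cU=\cA$, and repeat the following round until $\cU$ is empty.
\begin{enumerate}
\item Let $\Pi$ be the orthogonal projection of $\R^{\cU}$ onto the restriction of $\mathcal V$ to $\cU$. Define
\[
g_x(z)=f_x(z)-\sum_{y\in\cU}\Pi_{xy}f_y(z).
\]
\item Make $L^2$ fresh Poisson draws with center $\hat\theta$ and all radii equal to $\delta$. Call $x\in\cU$ \emph{certified} if $\Pi_{xx}\le4D/|\cU|$ and $|g_x(Z)|\le h/6$ for every draw $Z$.
\item Take $8L$ groups of $\lceil128D/h^2\rceil$ pulls. Each pull chooses a uniform arm $X\in\cU$ and observes its reward $Y$. For each certified $x$, let $\widehat B(x)$ be the median of the group averages of $|\cU|\,\Pi_{xX}Y$.
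\item Remove the certified arms from $\cU$.
\end{enumerate}
\end{algo}

\begin{lemma}[No amplification]\label{lem:cert}
With probability $1-O(T^{-2})$, Algorithm~\ref{alg:cert} returns $\widehat B$ with $\max_{x\in\cA}|\widehat B(x)-B(x)|\le h$. On this event it makes $\lesssim D/h^2$ pulls in $\cA$ and takes $\lesssim d\lambda^{-2}\max\{1,(\lambda/h)^{2/(j+1)}\}$ forced samples.
\end{lemma}

\emph{Certified Elimination} of order $j$ starts from $\cA=[d]^k$ and runs Algorithm~\ref{alg:cert} with $h=1,\frac12,\frac14,\dots$. After each run it keeps the arms with $\widehat B(x)\ge\max_\cA\widehat B-2h$. After the first run with $h\le h_*=\max\{\sqrt{d^jT},P_j\}/T$, it commits to any remaining arm.

\subsection{Regret Analysis of Certified Elimination}

\begin{proposition}[Upper bounds]\label{prop:upper}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(i)] For $1\le j<k$, Certified Elimination of order $j$ has regret at most
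\[
\Lambda^{C(b)j}\big(\sqrt{d^jT}+P_j+d/\lambda^2\big).
\]
\item[(ii)] Some policy that does not use $\lambda$ has regret at most $\Lambda^{C(b,\mu r)}d^{1/3}T^{2/3}$.
\end{enumerate}
\end{proposition}

For the lower bound, we hide a good product in an interaction among $j+1$ sides. The learner can search about $d^{j+1}$ good-looking products directly. Or it can locate each ingredient separately, by pairing it with poor options on the other sides.

\begin{proposition}[Lower bounds]\label{prop:lower}
Under the conditions of Theorem~\ref{thm:minimax}:
\begin{enumerate}
\item[(i)] $\Reg^*_T\ge\frac18\min\{T,\sqrt{dT}\}$.
\item[(ii)] If $d\ge8k$, $\lambda\le1/(8k)$ and $\tau\ge1$, then for $0\le j<k$ and an absolute constant $C$,
\[
\Reg^*_T\ge k^{-C(j+1)}\min\{\sqrt{d^{j+1}T},P_j\}.
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{app:lower} combines the two propositions into Theorem~\ref{thm:minimax}.

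\subsection{Horizon Regimes}

If $\lambda\ge1/d$, there are three regimes for every $k$. The rate is $T$ for $T\le d$, then $d^{1/3}T^{2/3}$ up to $T=d/\lambda^3$, and $\sqrt{dT/\lambda}$ afterward. \textsf{MSB} attains the last of these.

If $k=2$ and $\lambda\le1/d$, then $\cR=\min\{T,d^{1/3}T^{2/3},d\sqrt T\}$. The three rates of Bayati et al.\ (2022) are therefore the minimax rates for matrices with weak signal.

With more sides and weak signal, further regimes appear.

\begin{example}
For any $k\ge4$ and $\lambda=d^{-3}$, the rate is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccc}
$\log_dT$&$[0,1]$&$[1,10]$&$[10,13]$&$[13,15]$&$[15,20]$&$[20,\infty)$\\\hline
$\cR$&$T$&$d^{1/3}T^{2/3}$&$d^{11/3}T^{1/3}$&$d^{3/2}T^{1/2}$&$d^3T^{2/5}$&$dT^{1/2}$
\end{tabular}
\end{center}
\end{example}

\section{Conclusion}

For well-conditioned rewards of fixed rank on a tree of bounded degree, adding sides to a product raises the cost of experimentation only polynomially. For general signal strength, the optimal regret is obtained by choosing the order of a Taylor expansion to suit the horizon.

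\paragraph{Future Directions.} We do not know the best exponents of $k$ and $r$. It is also open whether the tree can be learned during the experiment, and whether orders $j\ge2$ can be implemented in time polynomial in $k$. Finally, the proof of Lemma~\ref{lem:cert} uses the low-rank model only through Lemma~\ref{lem:chart}. It may therefore be useful for other rewards that depend holomorphically on quantities the learner can sample.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74(1).

Ballani J, Grasedyck L, Kluge M (2013) Black box approximation of tensors in hierarchical Tucker format. \emph{Linear Algebra Appl.} 438(2).

Bayati M, Cao J, Chen W (2022) Speed up the cold-start learning in two-sided bandits with many arms. arXiv:2210.00340.

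Du SS, Kakade SM, Wang R, Yang LF (2020) Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}.

Hao B, Lattimore T, Wang M (2020) High-dimensional sparse linear bandits. \emph{NeurIPS}.

Hill DN, Nassif H, Liu Y, Iyer A, Vishwanathan SVN (2017) An efficient bandit algorithm for realtime multivariate optimization. \emph{KDD}.

Jedra Y, R\'eveillard W, Stojanovic S, Proutiere A (2024) Low-rank bandits via tight two-to-infinity singular subspace recovery. \emph{ICML}. arXiv:2402.15739.

Jun KS, Willett R, Wright S, Nowak R (2019) Bilinear bandits with low-rank structure. \emph{ICML}.

Katariya S, Kveton B, Szepesv\'ari C, Vernade C, Wen Z (2017) Stochastic rank-1 bandits. \emph{AISTATS}.

Kveton B, Szepesv\'ari C, Rao A, Wen Z, Abbasi-Yadkori Y, Muthukrishnan S (2017) Stochastic low-rank bandits. arXiv:1712.04644.

Lattimore T, Szepesv\'ari C (2020) \emph{Bandit Algorithms}. Cambridge University Press.

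Lattimore T, Szepesv\'ari C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}.

Li J, Yang Y, Wang Y, Tang S (2025) A unified regularization approach to high-dimensional generalized tensor bandits. arXiv:2501.10722.

Liu Z, Kang Y, Lee TCM (2026) Low-rank single-index bandits with unknown links: From matrices to tensors. arXiv:2609.33025.

Lou M, Bresler G, Pananjady A (2024) Computationally efficient reductions between some statistical models. Preprint.

Maran D, Szepesv\'ari C (2026) Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

Oseledets I, Tyrtyshnikov E (2010) TT-cross approximation for multidimensional arrays. \emph{Linear Algebra Appl.} 432(1).

Qin Z, Lidiak A, Gong Z, Tang G, Wakin MB, Zhu Z (2022) Error analysis of tensor-train cross approximation. \emph{NeurIPS}.

Ransford T (1995) \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

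Savostyanov DV (2014) Quasioptimality of maximum-volume cross interpolation of tensors. \emph{Linear Algebra Appl.} 458.

Shi C, Shen C, Sidiropoulos ND (2023) On high-dimensional and low-rank tensor bandits. arXiv:2305.03884.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12(4).

Zhang A (2019) Cross: Efficient low-rank tensor completion. \emph{Ann. Statist.} 47(2).

Zhou J, Hao B, Wen Z, Zhang J, Sun WW (2024) Stochastic low-rank tensor bandits for multi-dimensional online decision making. \emph{J. Amer. Statist. Assoc.} arXiv:2007.15788.

Zhu Y, Foster DJ, Langford J, Mineiro P (2022) Contextual bandits with large action spaces: Made practical. \emph{ICML}.

Zimmert J, Seldin Y (2018) Factored bandits. \emph{NeurIPS}.
\par}

\appendix

\section{Proofs for the Forced-Sample Estimator}\label{app:forced}

We extend $B$ multilinearly to linear combinations of partial assignments. For example, $B(\alpha,\cdot)=\sum_a\alpha_aB(I_v(a),\cdot)$ for $\alpha\in\mathbb C^q$. Matrix norms are spectral norms.

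We use the following case of the matrix Chernoff bound (Tropp 2012, Theorem 1.1). Let $u_1,\dots,u_q$ be independent vectors of dimension at most $r$, with $\E u_au_a^\top=I$ and $\|u_a\|_2^2\le\mu r$. Then $\sum_au_au_a^\top\succeq\frac q2I$, except with probability at most $re^{-q/(8\mu r)}$.

By a union bound, with probability at least $1-T^{-2}$ this holds for $u_v$ on $I_v$ and for $u_v'$ on $O_v$, at every non-root $v$. On that event we have three facts.
\begin{itemize}
\item[(F1)] For every row $y$ there is $\alpha\in\R^q$ with $B(\alpha,\cdot)=B(y,\cdot)$ and $\|\alpha\|_2\le K/\sqrt q$. In particular, $\|\alpha\|_1\le K$.
\item[(F2)] Every $\phi$ in the complex span of the rows satisfies $\|\phi\|_\infty\le(K/\sqrt q)\,\|\phi|_{O_v}\|_2$.
\item[(F3)] $H_v$ has rank $r_v$, and its nonzero singular values are at least $q\lambda/2$.
\end{itemize}
For (F1), let $\Gamma\succeq\frac q2I$ be the Gram matrix on $I_v$ and take $\alpha_a=u_v(I_v(a))^\top\Gamma^{-1}u_v(y)$. Then $\|\alpha\|_2^2=u_v(y)^\top\Gamma^{-1}u_v(y)\le2\mu r/q$. The same construction for columns, with Cauchy--Schwarz, gives (F2). Fact (F3) follows by factoring $H_v$ as in Assumption~\ref{ass}.

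\begin{proof}[Proof of Lemma~\ref{lem:chart}]
\emph{Step 1: the matrices $W_v$.} Drop the subscript $v$ and write $W=W(\theta)$. Except with probability $T^{-2}$, we have $\|\widehat H-H\|\le q\lambda/8$ at every vertex. By (F3) and Weyl's inequality, $\widehat H$ has $r_v$ singular values of at least $3q\lambda/8$, and the rest are at most $q\lambda/8$.

Hence $U$ and $V$ have $r_v$ columns, and $U^\top HV$ has smallest singular value at least $q\lambda/4$. It stays invertible when the entries of $H$ move by at most $\lambda/8$, which proves holomorphy. Since $U^\top HV$ and $H$ have the same rank,
\[
HWH=H,\qquad U^\top HW=U^\top,\qquad\|W\|\le4/(q\lambda).
\]
Moreover, $(I-UU^\top)\widehat HV=0$, so $HW=UU^\top+(I-UU^\top)(H-\widehat H)W$. Thus $\|HW\|\le2$, and likewise $\|WH\|\le2$.

\emph{Step 2: exactness.} We show by induction that
\[
B(\alpha_v(\theta),\cdot)=B(x_{S_v},\cdot),\qquad\|\alpha_v(\theta)\|_1\le2K .
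\]
The claim for the children gives $m_v(\theta)=B(x_{S_v},O_v)$. This equals $\alpha H$, where $\alpha$ is given by (F1). So $\alpha_v(\theta)=\alpha HW$ has $\ell_1$ norm at most $2K$. It also satisfies $\alpha_v(\theta)H=m_v(\theta)$, and (F2) extends this equality from $O_v$ to all columns. At the root we obtain $f_x(\theta)=B(x)$.

\emph{Step 3: stability.} Let $\|z-\theta\|_\infty\le\rho$. Define
\[
\nu_v=\alpha_v(z)-\alpha_v(\theta),\qquad t_v=\frac4\lambda\|B(\nu_v,\cdot)\|_\infty,\qquad Q_v=\prod_{c\text{ child of }v}(1+t_c).
\]
The vector $\nu_v$ lies in the row space of $U^\top$, so $\nu_v=(\nu_vH)W$. The entries of $\nu_vH$ have modulus at most $\lambda t_v/4$. Therefore
\[
\|\nu_v\|_1\le t_v,\qquad\|\alpha_v(z)\|_1\le2K(1+t_v).
\]

Let $\phi=B(x_v,\alpha_{c_1}(z),\dots,\alpha_{c_t}(z),\cdot)-B(x_{S_v},\cdot)$. By Step 2, we may replace each $\alpha_c(z)$ here by the point mass at $x_{S_c}$ plus $\nu_c$. Expanding gives one term for each nonempty set $\mathcal C$ of children. That term is at most $\frac\lambda4\prod_{c\in\mathcal C}t_c$, by the definition of $t_c$ for one child and the $\ell_1$ bound for the others. Hence
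\begin{equation}\label{eq:phi}
\|\phi\|_\infty\le\frac\lambda4(Q_v-1),\qquad \|m_v(z)-m_v(\theta)-\phi|_{O_v}\|_\infty\le\rho(2K)^bQ_v .
\end{equation}
The second inequality bounds the effect of perturbing $G_v$.

For non-root $v$, put $E=H(z)-H$. The resolvent identity $W(z)=W-W(z)EW$ gives $\alpha_v(z)=(m_v(z)-\alpha_v(z)E)W$. Thus $\nu_v=(\phi|_{O_v}+e)W$ for a vector $e$ with
\[
\|e\|_\infty\le\rho(2K)^b(Q_v+1+t_v).
\]
By (F1), $\phi|_{O_v}$ lies in the row space of $H$, so $\nu_vH=\phi|_{O_v}+eWH$. By (F2),
\[
\|B(\nu_v,\cdot)-\phi\|_\infty\le2K\|e\|_\infty .
\]
Note that the inherited error $\phi$ passes through $v$ with coefficient one. With $\gamma=4\rho(2K)^{b+1}/\lambda=1/(8k)$, we obtain
\[
1+t_v\le Q_v+\gamma(Q_v+1+t_v),\qquad\text{so}\qquad 1+t_v\le(1-\gamma)^{-2}Q_v .
\]
There are at most $2k$ vertices, so $Q_v\le(1-\gamma)^{-4k}\le2$ at the root. There, \eqref{eq:phi} gives $|f_x(z)-B(x)|\le\lambda/4+2\rho(2K)^b\le\lambda$.
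\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
We treat the coordinates independently and drop the index $i$. Let $\gamma=\zeta/(5p)$ and $m=\lceil\log(1/\gamma)\rceil$. Take $m$ independent averages $\bar Y_1,\dots,\bar Y_m$, each over $\lceil128\delta^{-2}\log(2/\gamma^2)\rceil$ pulls. Put $\hat w_t=(\bar Y_t-\hat\theta)/\delta$.

If $|\hat w_t|\le1/4$ for all $t$, sample the angle from the density
\[
1+2\sum_{t=1}^m\hat w_1\cdots\hat w_t\cos(t\varphi),
\]
which is at least $1/3$. Otherwise sample it uniformly.

Let $a=\mathbb P(|\hat w_1|\le1/4)$ and $\bar w=\E[\hat w_1\mathbf 1\{|\hat w_1|\le1/4\}]$. The sub-Gaussian tail bound gives $a\ge1-\gamma^2$. Since $\E\hat w_1=w$ and $\E\hat w_1^2\le1$, Cauchy--Schwarz gives $|\bar w-w|\le\gamma$.

The unconditional density of the angle is $1+2\sum_{t\le m}\bar w^ta^{m-t}\cos(t\varphi)$. It differs from the target density by at most
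\[
2\sum_{t\ge1}\big(t4^{1-t}\gamma+4^{-t}m\gamma^2\big)+2\sum_{t>m}8^{-t}\le5\gamma .
\]
Summing over the $p$ coordinates proves the claim.
\end{proof}

\section{Regret Analysis for \textsf{MSB}}\label{app:msb}

We record two preliminary facts. First, Lemma~\ref{lem:chart} and Cauchy's estimate give $|\partial_if_x|\le2\lambda/\rho$ within $\ell_\infty$ distance $\rho/2$ of $\theta$. A second application shows that, for $z,z'$ within distance $\rho/4$ of $\theta$,
\begin{equation}\label{eq:lip}
|\partial_if_x(z)-\partial_if_x(z')|\le8\lambda\rho^{-2}\|z-z'\|_\infty=\tfrac M3\|z-z'\|_\infty .
\end{equation}

Second, suppose that \eqref{eq:inv} holds with $h\le4$. Then $\|\widehat B\|_\infty\le3$ and $-h/2\le\widehat B(\hat x)-\max B\le h/4$. It follows that
\begin{equation}\label{eq:omega}
h+\Delta_x/2\le h/\omega(x)\le3(h+\Delta_x).
\end{equation}
In particular, $h/18\le\omega(x)\le1$ and $\Delta_{\hat x}\le2h$.

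\subsection{Searching over the Arms}

Say that $F:[d]^k\to\R$ has \emph{width} $R$ if it is given by a recursion of the following form. Each vertex $v$ computes a real vector of dimension at most $R$, called its message. The message is a multilinear function, depending on $x_v$, of the messages of its children. The message of the root is $F(x)$.

Widths add under sums. In \eqref{eq:rec}, $\alpha_v(z)$ lies in a fixed complex space of dimension $r_v$, so $x\mapsto\re f_x(z)$ has width $2r$. For any $w\in\R^p$, the function $x\mapsto\nabla f_x(\hat\theta)^\top w$ also has width $2r$: pass up each message together with its derivative in direction $w$. Hence $\widehat B$ always has width $4r$.

\begin{lemma}\label{lem:list}
Let $F_1,F_2$ have total width $R$, and let $\gamma\in(0,1)$. In time $(dk/\gamma)^{C(R,b)}$ one can compute a list of arms with the following property. For every arm $x$, some listed $x'$ satisfies $|F_i(x')-F_i(x)|\le\gamma\|F_i\|_\infty$ for $i=1,2$.
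\end{lemma}

\begin{proof}
Work upward from the leaves. At $v$, form all candidate assignments to $S_v$ that consist of a level $x_v$ and one retained assignment for each child. Compute their joint messages in $\R^R$.

By exhaustive search, choose among these messages a basis of their span with maximum volume. By Cramer's rule, every candidate message has coordinates in $[-1,1]$ in this basis. Divide the coordinate cube into cells of side $\gamma/(2kR)$, and retain one candidate from each occupied cell. At most $(1+4kR/\gamma)^R$ candidates are retained, which gives the time bound.

Fix the levels outside $S_v$. Then $F_i$ is a linear function of the message at $v$, and its values on the basis are values of $F_i$ at actual arms. Replacing a candidate by the representative of its cell therefore changes $F_i$ by at most $\gamma\|F_i\|_\infty/(2k)$. Starting from $x$, make this replacement at every vertex, from the leaves upward. The result is an arm retained at the root.
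\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
For Step 1, apply Lemma~\ref{lem:list} to $\widehat B$ with $\gamma=h/36$ and take the best listed arm.

For Step 3, write $\|\psi\|_*^2=\psi^\top\Sigma^{-1}\psi$ for the current $\Sigma$. Start with no arms, and repeatedly add an arm with $\|\psi_x\|_*\ge1$. Each addition at least doubles $\det\Sigma$. Also $\|\psi_x\|_2^2/(M\delta)^2\le Q$, where $Q=s\rho^2/\delta^2$. After $n$ additions, comparing determinant and trace gives
\[
2^n\le(1+nQ/p)^p .
\]
Thus $n\le n_0$ for some $n_0=O(p\log Q)$. Since $h>T^{-1/2}$, we have $\log Q\lesssim1$ and $n_0\lesssim d$.

To look for such an arm, draw $w\sim\mathcal N(0,\Sigma^{-1})$. Apply Lemma~\ref{lem:list} with $F_1=\widehat B$, $F_2(x)=\nabla f_x(\hat\theta)^\top w$ and $\gamma=h/36$, and check every listed arm.

Let $x$ maximize $|\psi_x^\top w|=\omega(x)|F_2(x)|$. Since $h/18\le\omega\le1$, we have $|F_2(x)|\ge h\|F_2\|_\infty/18$. Its representative $x'$ therefore has $|F_2(x')|\ge|F_2(x)|/2$. It also has $\omega(x')\ge\omega(x)/2$, because $\widehat B$ changes by at most $h/12$. Hence
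\[
|\psi_{x'}^\top w|\ge\tfrac14\max_y|\psi_y^\top w| .
\]
With probability at least $0.6$, this maximum is at least $\frac12\max_y\|\psi_y\|_*$. With probability at least $1-2Ne^{-L}\ge0.9$, we have $|\psi_y^\top w|\le\sqrt{2L}\|\psi_y\|_*$ for all $y$. So if $\max_y\|\psi_y\|_*^2>128L$, a trial finds an arm to add with probability at least $1/2$.

Stop after $\lceil\log_2((n_0+1)T^2)\rceil$ consecutive unsuccessful trials. A union bound over the at most $n_0+1$ values of $\Sigma$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:msb}}

Condition \eqref{eq:inv} holds initially. We show that a phase preserves it with probability $1-O(T^{-2})$, and then we add up the costs.

\emph{Error decomposition.} Condition on everything before the draw of $Z$, and assume that the estimates and the search have succeeded. Fix an arm $x$ and put
\[
\beta_a=\psi_x^\top\Sigma^{-1}\psi_{e_a},\qquad g=\omega(x)f_x-\sum_a\beta_a\omega(e_a)f_{e_a}.
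\]
We have $\nabla g(\hat\theta)=(M\delta)^2\Sigma^{-1}\psi_x$. Step 3 therefore gives
\begin{equation}\label{eq:beta}
\sum_a\beta_a^2\le128L,\qquad\|\nabla g(\hat\theta)\|_2^2\le128L(M\delta)^2 .
\end{equation}
Since $f_y(\theta)=B(y)$ for all $y$,
\begin{equation}\label{eq:dec}
\omega(x)\big(\widehat B'(x)-B(x)\big)=\big[\re g(Z)-g(\theta)\big]+\sum_a\beta_a\omega(e_a)\big(\bar Y_a-B(e_a)\big).
\end{equation}

\emph{Reward noise.} The sum in \eqref{eq:dec} is sub-Gaussian with variance proxy at most $128h^2/(C_0L)$. Its absolute value exceeds $h/48$ with probability at most $2e^{-L}$.

\emph{Forced-sample noise.} The bracket in \eqref{eq:dec} has mean zero by \eqref{eq:poisson}. Every point $z$ in the polydisc of the draw is within $2\delta\le\rho/4$ of $\theta$ and within $3\delta$ of $\hat\theta$. Write $i\sim y$ if $f_y$ uses coordinate $i$. By \eqref{eq:lip},
\[
|\partial_ig(z)|\le|\partial_ig(\hat\theta)|+M\delta A_i,\qquad A_i=\mathbf 1\{i\sim x\}+\sum_{a:\,i\sim e_a}|\beta_a| .
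\]
The quantity $A_i$ has at most $n_i$ summands, and each arm uses at most $s$ coordinates. Cauchy--Schwarz gives
\[
\sum_i\frac{A_i^2}{n_i}\le s\Big(1+\sum_a\beta_a^2\Big)\le256sL .
\]
Changing $Z_i$ changes $g(Z)$ by at most $\ell_i=2\delta_i\sup_z|\partial_ig(z)|$. Using $\delta_i^2=\delta^2/n_i$ and \eqref{eq:beta},
\[
\sum_i\ell_i^2\le8\delta^2\|\nabla g(\hat\theta)\|_2^2+8M^2\delta^4\sum_i\frac{A_i^2}{n_i}\le3072\,sLM^2\delta^4\le\frac{3072\,h^2}{C_0^2L}.
\]
By McDiarmid's inequality, the bracket exceeds $h/48$ in absolute value with probability at most $2\exp\big(-2(h/48)^2/\sum_i\ell_i^2\big)\le2e^{-L}$.

\emph{The invariant.} Since $4Ne^{-L}\le T^{-2}$, both bounds hold for all arms at once with probability at least $1-T^{-2}$. By \eqref{eq:omega},
\[
|\widehat B'(x)-B(x)|\le\frac h{24\,\omega(x)}\le\frac{h+\Delta_x}8\le\frac{h/2+\Delta_x}4 .
\]
This is \eqref{eq:inv} at resolution $h/2$.

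\emph{Costs.} Constructing the $f_x$ takes $\lesssim d/\lambda^2$ pulls. We have $\sum_in_i\le p+sn\lesssim d$, so a phase takes
\[
\lesssim d/\delta^2\lesssim d/\lambda^2+d/(\lambda h)
\]
forced samples. Each costs at most $2$. By \eqref{eq:omega}, $\Delta_x\omega(x)^2/h^2\le1/(2h)$, so Step 5 costs $\lesssim d/h$.

Every phase that reaches Step 2 has $h>\sqrt{d/(\lambda T)}$, and there are $O(\log T)$ of them. Their total cost is $\lesssim d/\lambda^2+\sqrt{dT/\lambda}$. The final commitment costs at most $2hT\le2\sqrt{dT/\lambda}$.

The functions $f_x$, $\omega$ and $\widehat B$ are stored through their recursions, so the running time follows from Lemma~\ref{lem:design}. To keep this bound on failure events, the algorithm stops learning if some $U_v$ has more than $r$ columns or the design exceeds $n_0$ arms. \qed

\section{Proofs for the Upper Bounds in Section~\ref{sec:minimax}}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
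Assume that $\|\hat\theta-\theta\|_\infty\le\delta/8$, and let $\|z-\hat\theta\|_\infty\le\delta$. By Lemma~\ref{lem:chart}, the function $t\mapsto f_x(\hat\theta+t(z-\hat\theta))-B(x)$ is holomorphic and bounded by $\lambda$ on $|t|\le\rho/(2\delta)$. By Cauchy's estimate, $f_x(z)$ differs from its Taylor polynomial of degree $j$ at $\hat\theta$ by at most
\[
\sum_{i>j}\lambda(2\delta/\rho)^i\le2\lambda(2\delta/\rho)^{j+1}\le\eta .
\]
As a function of $x$, the Taylor polynomial lies in the complexification of $\mathcal V$, so $I-\Pi$ annihilates it. Hence, in every round and for every such $z$,
\begin{equation}\label{eq:avg}
\sum_{x\in\cU}|g_x(z)|^2\le|\cU|\,\eta^2 .
\end{equation}

\emph{Half of the arms are certified.} Since $\operatorname{tr}\Pi\le D$, at most $|\cU|/4$ arms violate the condition on $\Pi_{xx}$. Since $h/6=2L\eta$, inequality \eqref{eq:avg} shows that each draw rejects at most $|\cU|/(4L^2)$ arms. The $L^2$ draws together reject at most $|\cU|/4$ arms. So there are at most $1+\log_2N\le L$ rounds, and the sizes of the sets $\cU$ sum to at most $2N$.

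\emph{Certified arms have small bias.} Condition on the start of a round, and suppose that $|g_x(\theta)|>h/2$. Let $a=\mathbb P(|g_x(Z)|>h/6)$. By \eqref{eq:avg}, we always have $|g_x(Z)|\le\sqrt N\,h/6$. So \eqref{eq:poisson} gives
\[
1<\log3<\log\frac{|g_x(\theta)|}{h/6}\le\E\log\frac{|g_x(Z)|}{h/6}\le a\log\sqrt N .
\]
This is the classical two-constants argument. It shows that $a\ge1/L$, so $x$ is certified with probability at most $(1-1/L)^{L^2}\le e^{-L}$. Except with probability $2Ne^{-L}$, every certified arm therefore satisfies
\[
|B(x)-(\Pi B)(x)|=|g_x(\theta)|\le h/2 .
\]

\emph{Certified arms have small variance.} The variable $|\cU|\Pi_{xX}Y$ has mean $(\Pi B)(x)$. Since $\E[Y^2\mid X]\le2$, its second moment is at most
\[
2|\cU|\sum_y\Pi_{xy}^2=2|\cU|\,\Pi_{xx}\le8D .
\]
By Chebyshev's inequality, each group average is within $h/2$ of the mean with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-L}$. A union bound proves the accuracy claim.

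Finally, there are $O(L^2D/h^2)$ pulls in $\cA$ and at most $L^3$ Poisson draws. By Lemma~\ref{lem:sim}, the number of forced samples is $\lesssim d/\delta^2$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(i) The claim is trivial if $h_*\ge1$, so assume that $h_*<1$. On the events of Lemma~\ref{lem:cert}, the best arm is never removed, and every arm that survives resolution $h$ has gap at most $4h$. Every arm that enters the run at resolution $h$ thus has gap at most $8h$. That run costs
\[
\lesssim\frac Dh+\frac d{\lambda^2}+\frac d{\lambda^2}\Big(\frac\lambda h\Big)^{2/(j+1)} .
\]
There are $O(\log T)$ runs, all with $h\ge h_*/2$. Since $D\le(2s)^jd^j$ and $h_*\ge\sqrt{d^j/T}$, the first term is at most $2(2s)^j\sqrt{d^jT}$. Since $h_*\ge P_j/T=\lambda\tau^{-(j+1)/(j+3)}$, the last term is at most $2P_j$. Constructing the $f_x$ costs $\lesssim d/\lambda^2$, and the commitment costs at most $4h_*T$.

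(ii) Assume that $T\ge d$, since otherwise the claim is trivial. Draw the lists $I_v$ and $O_v$. Compute an estimate $\hat\theta$ of $\theta$ to accuracy $\delta=(d/T)^{1/3}$.

For each arm $x$, find real vectors $\tilde\alpha_v$, indexed by the non-root vertices, that jointly satisfy
\[
\|\tilde\alpha_v\|_1\le K,\qquad\big\|\tilde\alpha_vH_v(\hat\theta)-G_v(\hat\theta;x_v)[\tilde\alpha_{c_1},\dots,\tilde\alpha_{c_t}]\big\|_\infty\le2K^b\delta .
\]
The vectors that (F1) assigns to the rows $x_{S_v}$ form a solution. Let $\widehat B(x)$ be the value of $G_v(\hat\theta;x_v)[\tilde\alpha_{c_1},\dots,\tilde\alpha_{c_t}]$ at the root. The policy commits to a maximizer of $\widehat B$.

For any solution, the residuals at the true $\theta$ are at most $4K^b\delta$. By (F2),
\[
\|B(\tilde\alpha_v,\cdot)-B(x_v,\tilde\alpha_{c_1},\dots,\tilde\alpha_{c_t},\cdot)\|_\infty\le4K^{b+1}\delta .
\]
Let $\epsilon_v=\|B(\tilde\alpha_v,\cdot)-B(x_{S_v},\cdot)\|_\infty$, and let $\epsilon_v=|\widehat B(x)-B(x)|$ at the root. Replace the vectors $\tilde\alpha_c$ by the point masses at $x_{S_c}$, one at a time. Leave for last the child $c_1$ with the largest subtree. This gives
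\[
\epsilon_v\le4K^{b+1}\delta+\epsilon_{c_1}+K^{b-1}\sum_{c\ne c_1}\epsilon_c ,
\]
where the terms for children are absent at a leaf.

A downward path moves to a child other than $c_1$ at most $\log_2(2k)$ times, because each such move at least halves the subtree. Hence
\[
\|\widehat B-B\|_\infty\le8kK^{b+1}(2k)^{(b-1)\log_2K}\,\delta .
\]
The regret is therefore at most $\Lambda^{C(b,\mu r)}(d/\delta^2+\delta T)$, and both terms equal $d^{1/3}T^{2/3}$.
\end{proof}

\section{Proofs for the Lower Bounds and Theorem~\ref{thm:minimax}}\label{app:lower}

We use standard Gaussian noise and the following standard observation. Fix a policy, a reference instance $B_0$, and at least two alternatives $B_\xi$. Suppose that there are disjoint sets of arms $\mathcal C_\xi$ such that, under $B_\xi$, every arm outside $\mathcal C_\xi$ has gap at least $\epsilon$. Let $T_x$ be the number of pulls of $x$, and define
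\[
\overline{\mathrm{KL}}=\frac12\sum_x\E_0[T_x]\,\operatorname{avg}_\xi\big(B_\xi(x)-B_0(x)\big)^2 .
\]
By the chain rule, this is the average relative entropy of the history under $B_0$ with respect to the history under $B_\xi$. We claim that
\begin{equation}\label{eq:kl}
\overline{\mathrm{KL}}\le1/8\quad\Longrightarrow\quad\text{the regret under some $B_\xi$ is at least }\epsilon T/4 .
\end{equation}
Indeed, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$. Under $B_0$, the expected fraction of pulls in $\mathcal C_\xi$ is at most $1/2$ on average over $\xi$. Under $B_\xi$ it is therefore at most $3/4$ on average.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) Let $B_0=1/2$ and $B_\xi(x)=\frac12+\epsilon\mathbf 1\{x_1=\xi\}$ for $\xi\in[d]$, where $\epsilon=\frac12\min\{1,\sqrt{d/T}\}$. Across every cut, these instances have rank one, singular value at least $1/2$, and singular functions bounded by $2$. We have $\overline{\mathrm{KL}}=T\epsilon^2/(2d)\le1/8$, so \eqref{eq:kl} applies.

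(ii) \emph{Construction.} Put $i=j+1$ and $n=\lfloor d/(4k)\rfloor\ge\max\{2,d/(8k)\}$. Call the levels $1,\dots,2n$ \emph{popular}, and group them into $n$ pairs. Let
\[
\epsilon=\min\big\{\sqrt{n^i/(8T)},\ P_j/T\big\},\qquad t=\big(\epsilon/(2\lambda)\big)^{1/i}.
\]
Then $t\le\tau^{-1/(j+3)}\le1$, and so $\lambda^2t^2\le d/P_j$.

Define the following functions on $[d]$.
\begin{itemize}
\item The function $a$ equals $1$ on popular levels and $1-1/k$ on the others.
\item The function $w_0$ vanishes on popular levels and on at most one other level. Its remaining values are $\pm1$ and sum to zero.
\item For $m\in[n]$, the function $w_m$ equals $w_0$, except that it takes the values $t$ and $-t$ on the $m$th pair.
\end{itemize}
For $\xi\in[n]^i$, and for $\xi=0$, define
\[
B_\xi(x)=\frac12\prod_{l\le i}a(x_l)+2\lambda\prod_{l\le i}w_{\xi_l}(x_l).
\]

\emph{The instances satisfy Assumption~\ref{ass}.} Clearly $|B_\xi|\le1$. Under the uniform distribution, $\E[aw_m]=0$ and $\E w_m^2\ge1-(2n+1)/d\ge1-1/k$ for $0\le m\le n$. Recall that $(1-1/k)^k\ge1/4$.

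Over any nonempty subset of the first $i$ sides, the product of the $a$'s and the product of the $w$'s are thus orthogonal. They are bounded by $1$, and their $L^2$ norms are at least $1/4$ and $1/2$. After normalization, their squares sum to at most $20\le\mu r$.

If a cut separates the first $i$ sides, these normalized products are its singular functions. The two singular values are at least $1/8$ and $\lambda$, respectively. Any other cut has rank one and singular value at least $1/8$. Its nonconstant singular function is a unit combination of the two normalized products, so its square is at most $20$.

\emph{Gaps.} Call an arm popular if its first $i$ levels are popular. Under $B_0$, popular arms have reward $1/2$. Under every instance, the other arms have reward at most
\[
\frac12\Big(1-\frac1k\Big)+2\lambda\le\frac12-\frac1{4k}.
\]
If $R_0$ is the regret under $B_0$, those arms are therefore pulled at most $4kR_0$ times in expectation under $B_0$.

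Let $\mathcal C_\xi$ be the set of arms whose $l$th level lies in pair $\xi_l$ for all $l\le i$. Under $B_\xi$ the best reward is $1/2+\epsilon$, and arms outside $\mathcal C_\xi$ have reward at most $1/2$.

\emph{Information.} At a popular arm, $B_\xi$ differs from $B_0$ for exactly one $\xi$, and the difference has size $\epsilon$. At any other arm, a difference requires that some $x_l$ with $l\le i$ is popular and that $\xi_l$ is its pair at every such $l$. This happens for at most a $1/n$ fraction of the $\xi$, and the difference has size at most $2\lambda t$. Hence
\[
\overline{\mathrm{KL}}\le\frac{T\epsilon^2}{2n^i}+4kR_0\,\frac{2\lambda^2t^2}n\le\frac1{16}+\frac{64k^2R_0}{P_j}.
\]
Either $R_0\ge P_j/(1024k^2)$, or \eqref{eq:kl} gives an instance with regret at least
\[
\frac{\epsilon T}4\ge\frac1{12}(8k)^{-i/2}\min\{\sqrt{d^iT},P_j\}.
\]
Both cases give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
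If $\tau\le1$, then $P_j\ge P_0\ge\sqrt T$ for all $j<k$. So
\begin{equation}\label{eq:small}
\cR=\min\{T,\ d^{1/3}T^{2/3},\ \sqrt{d^kT}\}\qquad\text{when }\tau\le1.
\end{equation}
If $\tau\ge1$, then $P_0\ge P_1\ge\dots\ge P_{k-1}\ge d/\lambda^2$.

\emph{Upper bound.} Every policy has regret at most $2T$. Proposition~\ref{prop:upper}(ii) covers $j=0$. On $N$ arms, \textsf{UCB} has regret at most $8\sqrt{NT\log T}+3\sum_x\Delta_x$ (Lattimore and Szepesv\'ari 2020, Theorem 7.2). Together with the bound $2T$, this covers $j=k$. By \eqref{eq:small}, the case $\tau\le1$ is complete.

For $\tau\ge1$, let $j$ attain the inner minimum in $\cR$. Comparing with the index $1$ gives $\sqrt{d^jT}\le\sqrt{dT/\lambda}$, so $j\le J$. If $1\le j<k$, apply Proposition~\ref{prop:upper}(i) and use $d/\lambda^2\le P_j$.

\emph{Lower bound.} We always have
\[
\cR\le\min\{T,\sqrt{dT/\lambda},\sqrt{d^kT}\}=\min\{T,\sqrt{d^JT}\}.
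\]
So if $d<8k$, or $\lambda>1/(8k)$, or $T<(8k)^3d$, then $\cR\le(8k)^{2J}\min\{T,\sqrt{dT}\}$. In these cases Proposition~\ref{prop:lower}(i) suffices. Assume that none of them holds.

If $\tau<1$, raise $\lambda$ to $(d/T)^{1/3}\le1/(8k)$. This shrinks the class of instances and does not increase $J$. By \eqref{eq:small}, it leaves $\cR$ unchanged. We may therefore assume that $\tau\ge1$.

Let $j\le k$ be the smallest index with $P_j\le\sqrt{d^{j+1}T}$. It exists because $P_k=0$. If $j\ge2$, then $\sqrt{d^jT}<P_{j-1}\le P_1$. Thus $j\le J$ in all cases.

Up to a factor $k^{-O(J)}$, Proposition~\ref{prop:lower}(ii) now gives two lower bounds. If $j<k$, the index $j$ gives $P_j$. If $j\ge1$, the index $j-1$ gives $\sqrt{d^jT}$. Since $P_k=0$ and $P_0\ge\sqrt T$, in every case
\[
\Reg^*_T\ge k^{-O(J)}\max\{\sqrt{d^jT},P_j\}\ge k^{-O(J)}\cR .\qedhere
\]
\end{proof}

\end{document}
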